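# Sampling with Sparsely Permuted Data: A Sharp Barrier for Checkerboard Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian regression with sparsely permuted data requires sampling a permutation that moves at most $k$ of $n$ records. Chakraborty and Datta proposed a fractional posterior of order $\alpha$ for this problem, and a sampler that swaps two records at a time. We determine how well swaps can work when the sparsity constraint is enforced. Suppose that the design and errors are Gaussian, the noise level $\sigma$ is known, and the true permutation $\Pi_0$ moves $s$ records, where $\max(s,8)\le k=o(n/\log n)$. Put
$$\Gamma=\frac{\alpha\,\|(\Pi_0-I)X\beta_0\|_1^2}{4\sigma^2k^2}.$$
With high probability, every swap chain for the conditional posterior at the true coefficients $\beta_0$ needs $\exp\{\Omega(\Gamma)-O(\log n)\}$ steps from its worst start. If $s=o(k)$ and $\Gamma\gg\log^3n$, the checkerboard chain has mixing time $\exp\{(1+o(1))\Gamma\}$. The barrier disappears if the chain may leave the constraint set. For every design and every $k\ge s$, we sample the conditional posterior in polynomial time, provided that the correctly matched residuals are at the noise level. Under the same proviso, the constrained chain for quantile regression has relaxation time $n^{O(\log k)}$ once $k$ exceeds a constant multiple of $s$.

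## I. Introduction

When two files are merged without reliable identifiers, a few responses end up attached to the wrong covariates. A Bayesian analysis can carry this uncertainty into the regression by treating the linkage as a parameter. Its value then depends on whether the posterior over linkages can be sampled.

Consider the model $\mathbf y=\Pi_0X\beta_0+\boldsymbol\epsilon$, where the permutation matrix $\Pi_0$ moves $s$ records. Chakraborty and Datta [1] place a uniform prior on the set $\mathcal P_{n,k}$ of permutations that move at most $k$ records, and raise the likelihood to a power $\alpha$. They give a contraction rate for this posterior. They update the permutation by checkerboard swaps, for which they assert convergence without a rate.

We ask what rate is possible. The obstacle is that the sparsity budget can be spent on the wrong records. Squared loss rewards breaking one large residual into many small ones, which can be done by shifting correctly linked records. Once $k$ records are in use, no further mismatch can be repaired until one of them is released. We show that the worst-case price of this release is $\Gamma$.

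### A. Related works

Slawski and Ben-David [2] studied estimation under the sparsity constraint. The closest work on its optimization landscape is by Mazumder and Wang [3]. They prove that greedy swaps started at the identity succeed, under separation and design conditions and with a large enough budget. Our Lemma 3(a) is a noisy analogue of their one-step decrease lemma. Wang, Ben-David and Slawski [4] replace the constraint by a Hamming penalty and sample by swaps. We use their penalized law as an auxiliary distribution. We know of no earlier mixing bound for the constrained posterior.

Without sparsity, Fan, Wee and Yang [5] approximate the marginals of a one-dimensional matching posterior, and Zhong [6] analyzes samplers for the $L^1$ and $L^2$ Mallows models. Dyer, Jerrum and Müller [7] prove that swaps mix rapidly on the perfect matchings of monotone graphs, and review specially constructed graphs on which they do not. The algorithm of [8] samples permutations with arbitrary product weights, but does not impose a bound on the number of moved records. In variable selection, posterior concentration is known not to imply rapid mixing [9].

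Our upper bounds use the canonical path encoding of Jerrum and Sinclair [10], and the familiar device of tilting and then rejecting. They also combine two earlier uses of mountain climbing: matching positions along a cycle [7], and preserving an edge count, due to Bhatnagar, Randall, Vazirani and Vigoda [11].

### B. Our contributions

Theorem 1 is a lower bound for every swap chain, on typical data from the Gaussian model. Under a further size condition it also covers joint sampling of $(\beta,\Pi)$ with $\sigma$ known. Theorem 2 gives an upper bound with the same leading constant when $s=o(k)$ and $\Gamma\gg\log^3 n$. It also shows that the quantile regression model of [1] has no such barrier when $k/s$ is large enough. Theorem 3 gives a polynomial-time sampler for the conditional posterior for every $k\ge s$. The upper bounds assume a bound on the residuals and nothing about the design.

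## II. Methodology

Write $|\varphi|$ for the number of indices moved by a permutation $\varphi$ of $[n]$, so that $\mathcal P_{n,k}=\{\varphi:|\varphi|\le k\}$. The true permutation is $\varphi_0$, with $2\le s=|\varphi_0|\le k\le n$ and $n\ge4$. An index is *mismatched* if $\varphi_0$ moves it, and *clean* otherwise. The letter $C$ denotes absolute constants.

### A. Model and prior specification

Let $y_i=\mathbf x_{\varphi_0(i)}^T\beta_0+\epsilon_i$, and fix $\alpha\in(0,1]$, $\beta$ and $\sigma$. In both models of [1], the conditional posterior of the permutation is
$$\nu(\varphi)\propto e^{-H(\varphi)}\mathbf 1\{|\varphi|\le k\},\qquad H(\varphi)=\frac12\sum_i|v_i-u_{\varphi(i)}|^p. \tag{1}$$

For Gaussian errors, $p=2$, the *means* are $u_j=\sqrt\alpha\,\mathbf x_j^T\beta/\sigma$, and the *responses* are $v_i=\sqrt\alpha\,y_i/\sigma$. For asymmetric Laplace errors, $p=1$ and the scale factor is $\alpha/\sigma$. Indeed, the check loss is $|r|/2+(\tau-1/2)r$, and the sum of the residuals does not depend on $\varphi$.

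Our deterministic statements assume that
$$\max_i|v_i-u_{\varphi_0(i)}|\le\delta,\qquad \Lambda:=\delta^p\ge\log n. \tag{2}$$
For Gaussian errors and $\beta=\beta_0$, this holds with $\delta=2\sqrt{\log n}$ with probability at least $1-2/n$. Put
$$g_i=u_{\varphi_0(i)}-u_i,\qquad F=\sum_i(g_i)_+=\tfrac12\|g\|_1 .$$
For $p=2$ and $\beta=\beta_0$, we have $\Gamma=(F/k)^2$.

### B. Posterior computation

The *swap* at $i,j$ exchanges $\varphi(i)$ and $\varphi(j)$. For $p=2$ it lowers $H$ by
$$(v_i-v_j)(u_{\varphi(j)}-u_{\varphi(i)}). \tag{3}$$

The proposal in [1] selects each swap with probability $4/(n^2(n-1))$. A move from weight $w$ to weight $w'$ is accepted with probability $w'/(w+w')$. As printed, that step does not test the constraint, so it targets (1) with $k=n$. To target the stated posterior, we reject moves out of $\mathcal P_{n,k}$. We call the result the *checkerboard chain*.

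A *swap chain* is any Markov chain on $\mathcal P_{n,k}$ that preserves $\nu$ and makes at most one swap per step. It need not be reversible, and it may use informed proposals such as those of [12].

### C. Alternative sampling scheme

Put $H_\gamma(\varphi)=H(\varphi)+\gamma|\varphi|$, and let $\nu_\gamma\propto e^{-H_\gamma}$ on all permutations. The *penalized chain* applies the same proposal and acceptance rule to $\nu_\gamma$. Let $D\ge64$ be the absolute constant fixed in Lemma 7. One *trial* has three steps.

1. Draw $\gamma$ uniformly from the multiples of $1/n$ in $[0,D^2\Lambda]$.
2. Run the penalized chain from the permutation that matches responses and means in sorted order.
3. Accept its final state $\varphi$ with probability $\mathbf 1\{|\varphi|\le k\}\,e^{-\gamma(k-|\varphi|)}$.

The scheme returns the first accepted state. It uses $k$ and $\delta$, but not $s$.

## III. Theoretical guarantees

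The mixing time $t_{\rm mix}$ is the least $t\ge1$ at which the total variation distance to stationarity is at most $1/4$ from every start. For a reversible chain with law $\mu$ and Dirichlet form $\mathcal E$, the relaxation time $t_{\rm rel}$ is the best constant in $\operatorname{Var}_\mu\psi\le t_{\rm rel}\,\mathcal E(\psi)$. The checkerboard and penalized chains satisfy
$$\mathcal E(\psi)\ge n^{-3}\sum_{\{\varphi,\varphi'\}}\min\{\mu(\varphi),\mu(\varphi')\}\,(\psi(\varphi)-\psi(\varphi'))^2, \tag{4}$$
where the sum is over pairs of states one swap apart. Both chains are lazy, so [13, Ch. 12]
$$\|P^t(\varphi,\cdot)-\mu\|_{\rm TV}\le\mu(\varphi)^{-1/2}e^{-t/t_{\rm rel}}. \tag{5}$$

We also use the mountain climbing theorem [14] in the following form.

**Mountain climbing.** *For a continuous piecewise linear function on a circle, there is a continuous family of arcs, starting with a point and ending with the whole circle, such that the function has equal values at the two ends of every arc.*

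The two ends are climbers who go from a minimum to a maximum along opposite sides. Flat pieces are harmless, since one climber can wait. The arcs need not be nested.

### A. Lower bound for swap chains

**Theorem 1.** *Let the rows of $X$ be independent $N(0,I_d)$ vectors, and let $\boldsymbol\epsilon\sim N(0,\sigma^2I_n)$ be independent of $X$. Let $d,\alpha,\sigma,\varphi_0$ and $\beta_0\ne0$ be nonrandom, possibly depending on $n$, with $\max(s,8)\le k=o(n/\log n)$. Take $p=2$ and $\beta=\beta_0$. For each fixed $\eta\in(0,1)$, with probability tending to one, every swap chain satisfies*
$$\log t_{\rm mix}\ge(1-\eta)\Big(\frac{F}{k+25s}\Big)^2-C_\eta\log n. \tag{6}$$

Let $\operatorname{Sym}(S)$ denote the permutations that fix every index outside $S$. For $h>0$, call a set $S$ of exactly $k$ indices an *$h$-trap* if the following holds. Whenever $\varphi\in\operatorname{Sym}(S)$ fixes some $j\in S$, there is an $i\in S$ for which $v_i-v_j$ and $u_j-u_{\varphi(i)}$ are both at least $h$, or both at most $-h$.

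**Lemma 1.** *If $p=2$ and there are two distinct $h$-traps, every swap chain has $t_{\rm mix}\ge e^{h^2}/(8k^2)$.*

*Proof.* For a trap $S$, let $\mathcal A$ consist of the permutations that move exactly $S$, and put $\mathcal B=\operatorname{Sym}(S)\setminus\mathcal A$. One of the two traps has $\nu(\mathcal A)\le1/2$, and we use that one.

By (3), every state in $\mathcal B$ has a swap within $S$ that lowers $H$ by at least $h^2$. Hence $\nu(\mathcal B)\le\theta\,\nu(\mathcal A\cup\mathcal B)$, where $\theta=k^2e^{-h^2}$. We may assume $\theta\le1/2$, and then $\nu(\mathcal B)\le2\theta\,\nu(\mathcal A)$.

From $\mathcal A$, any swap involving an index outside $S$ violates the constraint. So the chain can leave $\mathcal A$ only by entering $\mathcal B$. Start it from $\nu(\cdot\mid\mathcal A)$. Its law is then always bounded by $\nu/\nu(\mathcal A)$, so it leaves $\mathcal A$ within $t$ steps with probability at most $2\theta t$. Its distance from stationarity is therefore at least $1/2-2\theta t$. ∎

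**Lemma 2.** *Assume (2), $k\ge8$ and $0<\eta<1$. Let $J_0$ be a nonempty set of indices with $g_i>0$, and put $\lambda_0=\sum_{J_0}g_i/(k+25s)$. Suppose that every interval of length $\eta\lambda_0$ contained in some $[u_i,u_i+g_i]$, $i\in J_0$, contains at least $s$ clean means. If $h_0=(1-\eta)\lambda_0-2\delta>0$, there is an $h_0$-trap whose mismatched members form a nonempty subset of $J_0$.*

*Proof.* **Choice of mismatches.** Order $J_0$ by decreasing $g_i$, and write $F_J=\sum_Jg_i$. Let $J$ be the longest initial segment with $\min_Jg_i\ge8F_J/k$. It is nonempty, and $|J|\le k/8$. The next value $g$, if there is one, satisfies $g<8(F_J+g)/k\le16F_J/k$. Thus $F_{J_0}\le(1+16s/k)F_J$.

Set $\lambda=F_J/(k+3|J|)$. Since $(1+16s/k)(k+3|J|)\le k+25s$, we have $\lambda\ge\lambda_0$. Also $g_i\ge8\lambda$ on $J$. We construct an $h$-trap with $h=(1-\eta)\lambda-2\delta\ge h_0$.

**Choice of clean indices.** Say that $i\in J$ *spans* the integer $m$ if $u_i\le(m-1)\lambda$ and $u_i+g_i\ge(m+1)\lambda$. Let $q_m\le s$ count these indices. Each $i$ spans between $g_i/\lambda-3$ and $g_i/\lambda$ integers, so $k\le\sum q_m\le2k$. Some residue class $\mathcal M$ modulo $4$ therefore has $\sum_{\mathcal M}q_m\le k/2$.

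Choose integers $0\le q'_m\le q_m$ with sum $k-|J|$, and with $q'_m=q_m$ on $\mathcal M$. Let $S$ consist of $J$ and, for each $m$, of $q_m'$ clean indices with means in the window $W_m=[m\lambda,(m+\eta)\lambda]$.

**Verification.** Fix $j\in S$ and define
$$c_i=\mathbf 1\{u_i\le u_j-h\}-\mathbf 1\{v_i<v_j+h\},\qquad c_i'=\mathbf 1\{u_i\ge u_j+h\}-\mathbf 1\{v_i>v_j-h\}.$$
By the pigeonhole principle, it suffices that $\sum c_i$ or $\sum c_i'$, taken over $S\setminus\{j\}$, is positive.

Suppose that $j$ is clean and $u_j\in W_m$. Then $u_j-h\ge(m-1+\eta)\lambda$ and $v_j+h\le(m+1)\lambda-\delta$. So clean indices in other windows have $c_i\ge0$, and the $q_m$ indices spanning $m$ have $c_i=1$. No $i\in J$ has $c_i=-1$, as this would force $g_i<2h+2\delta<2\lambda$. At most $q_m-1$ other clean indices of $S$ lie in $W_m$. Hence $\sum c_i\ge1$.

Suppose that $j\in J$. Since $g_j\ge8\lambda$, some $m\in\mathcal M$ has $u_j+2\lambda\le m\lambda\le u_j+g_j-2\lambda$. Then $u_j+h\le(m-1)\lambda$ and $v_j-h\ge(m+1)\lambda+\delta$. So the $q_m$ clean indices chosen in $W_m$ have $c_i'=1$, and any $i$ with $c_i'=-1$ belongs to $J$ and spans $m$. As $j$ itself spans $m$, there are at most $q_m-1$ such $i\ne j$. Hence $\sum c_i'\ge1$. ∎

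*Proof of Theorem 1.* The means are independent $N(0,\kappa^2)$ variables, where $\kappa=\sqrt\alpha\|\beta_0\|/\sigma$. Work on the event (2) with $\delta=2\sqrt{\log n}$, and fix $\varepsilon\in(0,1)$.

If $F\le\varepsilon s\kappa$, then at least half of the mismatched indices have $|g_i|\le4\varepsilon\kappa$. For each mismatched index, $g_i\sim N(0,2\kappa^2)$, so Markov's inequality bounds the probability of this event by $5\varepsilon$.

Markov's inequality also gives an $M=M(\varepsilon,\eta)\ge1$ with the following property. With probability at least $1-\varepsilon$, the indices for which $u_i$ or $u_i+g_i$ lies outside $[-M\kappa,M\kappa]$ contribute at most $\eta\varepsilon s\kappa$ to $\|g\|_1$. Let $J_0$ consist of the remaining indices with $g_i>0$. Outside the two exceptional events,
$$\sum_{J_0}g_i\ge(1-\eta)F,\qquad \eta\lambda_0\ge c\kappa s/k,\qquad c=\eta(1-\eta)\varepsilon/26.$$

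Partition $[-M\kappa,M\kappa]$ into $O(k/s)$ cells with lengths between $c\kappa s/(4k)$ and $c\kappa s/(2k)$. The number of clean means in a cell is binomial, with expectation of order $ns/k\gg s\log n$. By Chernoff's inequality, every cell contains at least $s$ clean means with probability tending to one.

Put $h=(1-\eta)^2F/(k+25s)-2\delta$. If $h>0$, Lemma 2 gives an $h$-trap. Reflecting the line gives a second one, whose mismatched members have $g_i<0$. Apply Lemma 1 and the inequality
$$h_+^2\ge(1-\eta)^5\big(F/(k+25s)\big)^2-C_\eta\delta^2,$$
which also covers $h\le0$ because $t_{\rm mix}\ge1$. The resulting bound does not involve $\varepsilon$. Let $\varepsilon\to0$ and rename $\eta$. ∎

**Corollary 1.** *In Theorem 1, suppose also that $\|\beta_0\|=O(1)$ and $k^2(d+\log n)=o(ns)$. Keep $\sigma$ known, and give $\beta$ the prior $N(0,c_0I_d)$ with $c_0>0$ fixed. Then, with probability tending to one, (6) holds for every chain on $(\beta,\varphi)$ that preserves the joint fractional posterior and makes at most one swap per step.*

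*Proof.* The last paragraph of the proof of Lemma 1 applies to the joint chain. So it suffices to bound the ratio of the marginal masses of $\mathcal B$ and $\mathcal A$. We use the traps and events above, on which $F\asymp s\kappa$. We may assume $F/k\ge\delta$, since otherwise (6) is trivial.

Define $v^\varphi$ by $v^\varphi_{\varphi(i)}=v_i$, and put $r=\sigma^2/(\alpha c_0)$. Integrating out $\beta$ gives marginal weights $e^{-\widetilde H}$, where
$$\widetilde H(\varphi)=\tfrac12\min_b\big(\|v^\varphi-Xb\|^2+r\|b\|^2\big).$$
The fitted means are $\hat u=Rv^\varphi$, with $R=X(X^TX+rI)^{-1}X^T$. Hold $b$ at its minimizer. If $2\|\hat u-u\|_\infty<h$, the swap supplied by the trap lowers $\widetilde H$ by at least $h(h-2\|\hat u-u\|_\infty)$. It therefore suffices to show that $\|\hat u-u\|_\infty=o(\kappa s/k)$, uniformly on $\operatorname{Sym}(S)$.

With probability tending to one, $X^TX\succeq nI/2$ and $\max_i\|\mathbf x_i\|^2\le C(d+\log n)$. Then $\max|R_{ij}|=o(s/k^2)$. Write
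$$\hat u-u=R(v^\varphi-v^{\varphi_0})+R(v^{\varphi_0}-u)+(Ru-u).$$

- We have $\|v^\varphi-v^{\varphi_0}\|_1\le2k(M\kappa+\delta)+2F+2s\delta=O(k\kappa)$. So the entries of the first term are $o(\kappa s/k)$.
- Given $X$, the second term is centered Gaussian with coordinate variances at most $R_{ii}=o(1)$. Its entries are all $o(\delta)$ with probability tending to one.
- The entries of the third term are $O(r\kappa\sqrt{d+\log n}/n)=o(1)$, since $r=O(\kappa^{-2})$ and $\kappa$ is bounded below.

All three are $o(\kappa s/k)$. ∎

### B. Matching upper bound

**Theorem 2.** *Assume (2).*

*(a) If $k\ge Cs$, the checkerboard chain satisfies*
$$\log t_{\rm rel}\le\begin{cases}\big(\frac{F}{k-2s}+10\delta\big)^2+C\Lambda\log^2k,&p=2,\\[3pt] C\Lambda\log k,&p=1.\end{cases}$$

*(b) For $p\in\{1,2\}$ and $0\le\gamma\le D^2\Lambda$, the penalized chain satisfies $\log t_{\rm rel}\le C\Lambda$.*

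The proof first removes large residuals, which is where the barrier is paid. It then connects the remaining states by paths that respect the budget.

**Removing large residuals.** Picture $\varphi$ as $n$ arrows on the real line, with arrow $i$ running from $u_{\varphi(i)}$ to $v_i$. A mismatched index fixed by $\varphi$ is *missed*. A clean index moved by $\varphi$ is a *relay*.

A relay $j$ has an incoming arrow $j$ and an outgoing arrow $l=\varphi^{-1}(j)$. To *release* it is to swap at $j,l$. This fixes $j$, and leaves a merged arrow whose length is at most the sum of the two old lengths plus $\delta$. For $p=1$, a release raises $H$ by at most $\delta$. For $p=2$, it raises $H$ by
$$a_jb_j,\qquad a_j=u_j-u_{\varphi(j)},\quad b_j=v_l-v_j. \tag{7}$$
Here $|a_j|$ and $|b_j|$ are within $\delta$ of the two arrow lengths.

The *core* of an arrow is the open interval left after trimming $4\delta$ from each end. Let $N(t)$ count the moved indices whose cores contain $t$. Put $\chi_i(t)=\mathbf 1\{u_i\le t\}-\mathbf 1\{u_i+g_i\le t\}$. We say that $i$ *crosses* $t$ upward if $\chi_i(t)=1$, and downward if $\chi_i(t)=-1$.

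**Lemma 3.** *Let $p=2$.*

*(a) If some arrow has length $L>\delta$, some swap lowers $H$ by at least $(L-\delta)^2/4$.*

*(b) Suppose that no swap of two moved indices lowers $H$ by $8\delta^2$ or more. Then $\int N\le F$. Moreover, for all but finitely many $t$, the arrows counted by $N(t)$ have a common direction, and at least $N(t)$ missed indices cross $t$ in the opposite direction.*

*Proof.* (a) By reflection, assume that arrow $i$ points upward and has length $L$. Put $t=u_{\varphi(i)}+(L-\delta)/2$. By (2), there are at least as many responses at most $t+\delta$ as means at most $t$. Arrow $i$ starts below $t$ and ends above $t+\delta$. So another arrow starts above $t$ and ends at or below $t+\delta$. Swap the two and use (3).

(b) Let $S$ be the moved set, and let $t$ lie in the core of an upward arrow of $S$. No arrow of $S$ starts above $t$ and ends at or below $t+\delta$, since swapping the two would gain at least $12\delta^2$. Thus all arrows counted by $N(t)$ point upward, and
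$$N(t)\le\#\{i\in S:u_i\le t\}-\#\{i\in S:v_i\le t+\delta\}\le\sum_{i\in S}\chi_i(t).$$
Now $\sum_{i=1}^n\chi_i=0$. So the right side is at most the number of missed indices crossing $t$ downward. It is also at most $\frac12\sum_i|\chi_i(t)|$, whose integral is $F$. Reflection handles downward arrows. ∎

Call $\varphi$ *tame* if $p=1$, or if all its arrows have length at most $3D\delta$. A *descent* for an energy is a sequence of at most three swaps that lowers it in total by at least $8\Lambda$.

**Lemma 4.** *Suppose that $\varphi$ is not tame.*

*(a) For $0\le\gamma\le D^2\Lambda$, some single swap is a descent for $H_\gamma$.*

*(b) If $|\varphi|\le k$ and $k\ge100s$, there is a descent for $H$ inside $\mathcal P_{n,k}$ along which $H\le H(\varphi)+B$, where $B=(F/(k-2s)+10\delta)^2$.*

*Proof.* Part (a) follows from Lemma 3(a), since $(3D-1)^2/4-2D^2\ge8$.

For (b), Lemma 3(a) suffices if $|\varphi|\le k-2$. Otherwise there are at least $k-2s$ relays. We may assume the hypothesis of Lemma 3(b), since its failure gives a descent. Put $\lambda=\int N/(k-2s)\le F/(k-2s)$. Each arrow belongs to at most two relays. So the sum of the two core lengths, averaged over relays, is at most $2\lambda$.

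*Case $\lambda<\delta$.* At least half of the relays have arrow lengths summing to at most $12\delta$. Release two of them that share no arrow. By (7), this costs at most $98\delta^2\le B$. The long arrow survives, and now $|\varphi|\le k-2$. The swap from Lemma 3(a) is therefore allowed, and it gains more than $106\delta^2$.

*Case $\lambda\ge\delta$.* Some relay $j$ has arrow lengths summing to at most $2\lambda+8\delta$. Its release costs at most $(\lambda+5\delta)^2\le\min(B,36\lambda^2)$.

For a missed index $i$, let $T_i$ be the set of $t$ with $N(t)>0$ that $i$ crosses against the arrows counted by $N(t)$. By Lemma 3(b), some $T_i$ has measure at least $\int N/s\ge98\lambda$. Choose $t\in T_i$ at distance at least $48\lambda$ from both $u_i$ and $u_i+g_i$. By reflection assume $g_i<0$. Then $u_i\ge t+48\lambda$ and $v_i\le t-47\lambda$, and the arrow of some moved index passes upward through $t$.

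Release $j$. Either that arrow survives, or it becomes part of the merged arrow, whose ends then lie within $2\lambda+9\delta\le11\lambda$ of $t$. In both cases some originally moved index $l\ne j$ has an arrow that starts at or below $t+11\lambda$ and ends at or above $t-11\lambda$. By (3), the swap at $i,l$ gains at least $36\cdot37\lambda^2$. It stays in $\mathcal P_{n,k}$, because $i$ takes the place of $j$. ∎

Suppose that $\mu$ is the Gibbs law of an energy, and that every $\varphi$ in a set $U$ has a descent within its support, ending at $T\varphi$. A state $\omega$ has at most $n^6$ preimages under $T$. Hence
$$\mu(T^{-1}\omega)\le n^6e^{-8\Lambda}\mu(\omega)\le\mu(\omega)/4,\qquad \mu(U)\le1/4. \tag{8}$$

**Splicing two permutations.** For the rest of this subsection, assume that no response equals a mean. Theorem 2 follows in general by continuity.

View $\varphi$ and $\varphi'$ as perfect matchings between means and responses. Their symmetric difference $\mathcal C$ is a union of cycles $\mathcal C_1,\mathcal C_2,\dots$, ordered by least response index. Regard each arrow as a unit segment, on which the *height* interpolates linearly between the values at its ends. Orient each cycle along the arrows of $\varphi'$ and against those of $\varphi$.

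Define a signed measure $\xi$ on $\mathcal C$ as follows. An arrow joining different indices carries uniform mass $+1$ if it belongs to $\varphi'$, and $-1$ if it belongs to $\varphi$. Other arrows carry no mass. Then $\xi(\mathcal C)=|\varphi'|-|\varphi|$.

We identify sets that differ in finitely many points. For $q\ge1$, call $A\subset\mathcal C$ *$q$-admissible* if both of the following hold.

1. It is a union of whole cycles and at most $q$ disjoint arcs, and the initial points of the arcs have the same multiset of heights as the terminal points.
2. For some $a\le b$, either $A$ or its complement contains every $\mathcal C_j$ with $a<j<b$ and avoids every $\mathcal C_j$ with $j\notin[a,b]$.

The complement $A^c$ is then also $q$-admissible.

Cut the arrows at the endpoints of the arcs. An endpoint at a vertex is regarded as lying just inside the next arrow. Keep the pieces of $\varphi'$ inside $A$, the pieces of $\varphi$ outside $A$, and the common arrows. Exactly one kept piece leaves each mean and each initial point. Exactly one enters each response and each terminal point.

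Now glue the terminal points bijectively to initial points of equal height, and discard closed loops. The resulting paths match the means with the responses. This defines a permutation $\rho_A$, the *splice*. Note that $\rho_\emptyset=\varphi$ and $\rho_{\mathcal C}=\varphi'$.

**Lemma 5.** *Let $A$ be $q$-admissible. If $p=2$, assume that all arrows of $\varphi$ and $\varphi'$ have length at most $(6D+1)\delta$. Then:*

*(a) $H(\rho_A)+H(\rho_{A^c})\le H(\varphi)+H(\varphi')+Cq^p\Lambda$.*

*(b) $\big||\rho_A|-|\varphi|-\xi(A)\big|\le Cq$.*

*(c) A pair $(\rho_A,\rho_{A^c})$ arises from at most $n^{Cq}$ pairs $(\varphi,\varphi')$. A pair $(\varphi,\varphi')$ has at most $n^{Cq}$ splices by $q$-admissible sets.*

*Proof.* At most $2q$ arrows are cut, and each splice has at most $q$ new arrows. This gives (b).

The uncut arrows are divided between the two splices, and so are the pieces. Since gluing respects height, the total length of the new arrows on the real line is at most that of the cut arrows. For $p=1$ this gives (a) with no error. For $p=2$ the new arrows contribute at most $(2q(6D+1)\delta)^2$.

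For (c), the combined multiset of arrows of $\varphi,\varphi'$ is obtained from that of the two splices by at most $4q$ insertions and deletions. It determines the cycles. Given $a$, $b$ and one bit, we know whether $\rho_A$ agrees with $\varphi$ or with $\varphi'$ on each cycle other than $\mathcal C_a,\mathcal C_b$. Two more bits settle these two cycles. Conversely, a splice is specified by $a$, $b$, three bits, the arrows containing the endpoints with their types and order, and the new arrows. ∎

**Lemma 6.** *Measure the distance between subsets of $\mathcal C$ by the length of their symmetric difference.*

*(a) There is a continuous family of $1$-admissible sets from $\emptyset$ to $\mathcal C$.*

*(b) If $|\varphi|,|\varphi'|\le k$ and $q=2\lfloor\log_2(4k)\rfloor$, there is a continuous family of $q$-admissible sets from $\emptyset$ to $\mathcal C$ along which $\xi(A)$ stays between $0$ and $\xi(\mathcal C)$.*

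*Proof.* For (a), apply mountain climbing to the height on each cycle in turn.

For (b), we first build an *increasing* family, by sweeping the cycles in order. An *excursion* is an arc whose ends have equal height and whose other points are no lower. Opening a cycle at a lowest point gives an excursion with at most $2k$ local maxima.

To sweep an excursion, move its two ends inward at equal heights. If it has no interior local minimum, the ends meet at the top. Otherwise, stop at the height of a lowest interior local minimum. That minimum splits the remaining arc into two excursions. Sweep them recursively, starting with one that has at most half of the local maxima.

An excursion is left waiting only when the number of local maxima in the active one is at least halved. So the unswept part of the current cycle always consists of at most $1+\log_2(2k)$ excursions. Let $A_t$ be the swept set when a fraction $t$ of the total length has been swept. It is $(q/2)$-admissible.

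The function $\xi(A_t)-t\,\xi(\mathcal C)$ is piecewise linear and vanishes at $0$ and $1$. Apply mountain climbing to it on $\mathbb R/\mathbb Z$. For each resulting arc $I$, let $A$ be the set swept during $I$. Then $\xi(A)=|I|\,\xi(\mathcal C)$.

This set is either $A_{t_2}\setminus A_{t_1}$ with $t_1\le t_2$, or the complement of such a set. At each height, the number of terminal points minus the number of initial points is linear in the indicator of a set. It therefore vanishes for $A$, and $A$ is $q$-admissible. ∎

*Proof of Theorem 2.* Let $\mu$ be $\nu$ in case (a) and $\nu_\gamma$ in case (b). Let $G$ be the set of tame states in its support, and put
$$Q=\sum_{\varphi,\varphi'\in G}\mu(\varphi)\mu(\varphi')(\psi(\varphi)-\psi(\varphi'))^2.$$

**Step 1: reduction to $G$.** Let $T$ be the descent map of Lemma 4. Take $B=0$ in case (b) and when $p=1$. Let $c$ be the conditional mean of $\psi$ on $G$, and put
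$$V=\sum_\varphi\mu(\varphi)(\psi(\varphi)-c)^2,\qquad \Delta=\sum_{\varphi\notin G}\mu(\varphi)(\psi(\varphi)-\psi(T\varphi))^2.$$
By (8), the part of $V$ on $G$ equals $Q/(2\mu(G))\le Q$, and the rest is at most $2\Delta+V/2$.

A descent from $\varphi$ has at most three edges, and all its states have mass at least $e^{-B}\mu(\varphi)$. Each edge is used by at most $n^C$ descents. So (4) gives $\Delta\le n^Ce^B\mathcal E(\psi)$, and
$$\operatorname{Var}_\mu\psi\le V\le2Q+n^Ce^B\mathcal E(\psi). \tag{9}$$

**Step 2: paths.** Consider case (a). Take $q$ from Lemma 6(b), and put $m=C_1q$ for a large absolute integer $C_1$. Given $\varphi\in G$ with $|\varphi|>k-m$, release $m$ relays, no two sharing an arrow. This is possible when $k-m-s\ge3m$, which follows from $k\ge Cs$ for large $C$. Call the result $\tilde\varphi$, and put $\tilde\varphi=\varphi$ if $|\varphi|\le k-m$.

Then $|\tilde\varphi|\le k-m$, and $\tilde\varphi$ meets the length condition of Lemma 5. During the releases the energy never rises by more than $Cm\Lambda$.

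For $\varphi,\varphi'\in G$, apply Lemma 6(b) to $\tilde\varphi,\tilde\varphi'$. Both $\xi(A)$ and $\xi(A^c)$ lie between $0$ and $\xi(\mathcal C)$. So Lemma 5(b) gives
$$|\rho_A|,\ |\rho_{A^c}|\le k-m+Cq.$$
Choose finitely many sets along the family, with consecutive ones at distance less than $1$. An arrow cut by neither of two consecutive sets has the same status in both. Their splices therefore differ at no more than $3q$ responses.

Join consecutive splices by sorting each of them on these responses, with ties broken by index. This brings both to the same permutation. We sort by swaps that remove inversions, and these never raise $H$ because $|r|^p$ is convex. For $C_1$ large, all these states and all complementary splices lie in $\mathcal P_{n,k}$. Adding the releases at both ends gives a path from $\varphi$ to $\varphi'$.

In case (b), use Lemma 6(a), with $q=1$ and no releases. In both cases, erase loops. By Lemma 5(c), the paths then have length at most $n^{Cq}$.

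**Step 3: congestion.** Give each state $\omega$ on a path a companion $\omega^*$. If $\omega$ was obtained by sorting $\rho_A$, take $\omega^*=\rho_{A^c}$. During the initial releases take $\omega^*=\varphi'$, and during the final ones take $\omega^*=\varphi$. Lemma 5(a) gives
$$\mu(\varphi)\mu(\varphi')\le e^{Cq^p\Lambda}\mu(\omega)\mu(\omega^*).$$
In case (b), this also uses $|\omega|+|\omega^*|\le|\varphi|+|\varphi'|+C$, which follows from Lemma 5(b).

Sorting and releasing alter $O(q)$ entries. So by Lemma 5(c), the pair $(\omega,\omega^*)$ determines $(\varphi,\varphi')$ up to $n^{Cq}$ choices. Summing over $\omega^*$ shows that the paths through $\omega$ have total weight at most $e^{Cq^p\Lambda}\mu(\omega)$.

Apply this bound at the lighter end of each edge. The Cauchy–Schwarz inequality along the paths and (4) give $Q\le e^{Cq^p\Lambda}\mathcal E(\psi)$. Substitute this in (9). ∎

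**Corollary 2.** *In the setting of Theorem 1, put $\mathrm{snr}=\|\beta_0\|^2/\sigma^2$. Suppose that $s=o(k)$ and $\alpha\,\mathrm{snr}\,s^2/k^2\gg\log^3n$. Then the checkerboard chain satisfies*
$$\log t_{\rm mix}=(1+o_P(1))\,\frac{\alpha\,\|(\Pi_0-I)X\beta_0\|_1^2}{4\sigma^2k^2}.$$
*If also $s\to\infty$, the right side equals $(1+o_P(1))\,\alpha\,\mathrm{snr}\,s^2/(\pi k^2)$.*

*Proof.* The ratio $F/(s\kappa)$ is bounded away from zero in probability, so $\Gamma/\log^3n\to\infty$ in probability. Theorem 1 gives the lower bound. With probability tending to one,
$$\max_\varphi\log(1/\nu(\varphi))\le n\log n+\max H\le Cn(1+\kappa^2)\log n.$$
The logarithm of this quantity is $o_P(\Gamma)$, so Theorem 2(a) and (5) give the upper bound.

For a mismatched index, $\mathbb E|g_i|=2\kappa/\sqrt\pi$, and $g_i$ is independent of all but two of the other $g_j$. Chebyshev's inequality gives the last claim. ∎

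### C. Polynomial time for the alternative scheme

**Theorem 3.** *Assume (2), and let $p\in\{1,2\}$, $k\ge s$ and $0<\varepsilon\le1/2$. The scheme of Section II-C can be run so that its output is within total variation distance $\varepsilon$ of $\nu$, using at most $e^{C\Lambda}\log^2(2/\varepsilon)$ steps. This is polynomial in $n$ when $\Lambda=O(\log n)$.*

The main point is that a penalty of order $\Lambda$ enforces the constraint, even when $k=s$.

**Lemma 7.** *If the absolute constant $D$ is large enough and $\gamma=D^2\Lambda$, every $\varphi$ with $|\varphi|>s$ has a descent for $H_\gamma$.*

*Proof.* For $p=1$, release any relay. For $p=2$, measure lengths in units of $\delta$ and energies in units of $\delta^2$. Suppose that $\varphi$ has no descent. Then $\varphi$ is tame by Lemma 4(a), and Lemma 3(b) applies. We show that there are at least as many missed indices as relays, which is equivalent to $|\varphi|\le s$.

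Let $j$ be a relay with outgoing arrow $l$. Its release is not a descent, so $a_jb_j>D^2-8$. Also $|a_j|,|b_j|\le3D+1$. Thus $a_j$ and $b_j$ have the same sign, with absolute values in $[D/4,4D]$. Suppose that they are positive, the other case being its reflection.

For $4<r<D/16$, the point $t=u_j+r$ lies in the core of arrow $l$. Call these points the *test interval* of $j$. Let $i$ be any missed index crossing $t$ downward, and put $x=u_i-u_j$ and $w=v_j-v_i$. Then
$$x>0,\qquad w\ge-2r\ge-D/8,\qquad x+w\ge|g_i|-2.$$
Release $j$, and then swap at $i,l$. This does not increase $|\varphi|$, and it lowers $H$ by
$$(a_j+x)(b_j+w)-a_jb_j=x(b_j+w)+a_jw\ge\tfrac D8(|g_i|-2)-8Dr.$$
The gain is less than $8$, so $|g_i|\le65r$.

Different relays have different outgoing arrows. So at most $N(t)$ test intervals contain a given $t$, while at least $N(t)$ missed indices cross $t$ in the opposite direction. For almost every $t$, it follows that
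$$\sum_{i\text{ missed},\,g_i\ne0}\frac{|\chi_i(t)|}{|g_i|}\ \ge\sum_{j:\ t\text{ in the test interval of }j}\frac1{65\,|t-u_j|}.$$
Integrate over $t$. Each term on the left contributes $1$, and each relay contributes $\frac1{65}\log(D/64)$ on the right. The latter is at least $1$ for large $D$. ∎

*Proof of Theorem 3.* First suppose that each trial produces an exact draw from $\nu_\gamma$. The acceptance probability cancels the penalty, so an accepted state has law $\nu$ for every $\gamma$. We claim that a trial succeeds with probability at least $e^{-C\Lambda}$.

If $\nu_0(\mathcal P_{n,k})\ge1/2$, the choice $\gamma=0$ proves the claim. Otherwise, note that Lemma 7 and (8) give $\nu_\gamma(\mathcal P_{n,k})\ge3/4$ at $\gamma=D^2\Lambda$. By continuity, this mass equals $1/2$ at some $\gamma_*\in[0,D^2\Lambda]$.

A swap can leave $\mathcal P_{n,k}$ only from a state with $|\varphi|\in\{k-1,k\}$. Applying Theorem 2(b) to the indicator of $\mathcal P_{n,k}$ therefore gives
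$$\tfrac14\le e^{C\Lambda}\,\nu_{\gamma_*}\{k-1\le|\varphi|\le k\}.$$
Rounding $\gamma_*$ down to the grid changes each probability by a factor of at most $e$. These states are accepted with probability at least $e^{-D^2\Lambda}$, and the grid has $O(n\Lambda)$ points. This proves the claim.

Run $m=\lceil e^{C\Lambda}\log(2/\varepsilon)\rceil$ trials, and return the identity if all fail. With exact draws, failure has probability at most $\varepsilon/2$. The sorted permutation minimizes $H$, so its $\nu_\gamma$-mass is at least $e^{-\gamma n}/n!$. By (5) and Theorem 2(b), $e^{C\Lambda}\log(2/\varepsilon)$ steps bring each trial within $\varepsilon/(2m)$ of an exact draw. Adding the errors completes the proof. ∎

## IV. Performance evaluation

We now read off what these bounds imply for the two models of [1].

### A. Linear regression

With $\sigma=1$, the contraction statement in [1] has a squared radius of order at least $k\log n/\alpha$ for $\Pi X\beta$. Ignoring the mismatches altogether incurs squared error $\|(\Pi_0-I)X\beta_0\|_2^2$, which is of order $s\cdot\mathrm{snr}$ for a Gaussian design.

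Suppose that the budget has the right order, $k\asymp s$. The contraction radius is then of smaller order than this trivial error only if $\alpha\,\mathrm{snr}\gg\log n$. In that range, under the assumptions of Theorem 1, every swap chain has superpolynomial mixing time. No choice of temperature or of swap proposal can therefore combine that informative guarantee with polynomial worst-case mixing. Theorem 3 samples the same conditional posterior in polynomial time, at every temperature and signal strength.

Three limits should be kept in mind.

- The lower bounds concern the worst start and known $\sigma$. They do not exclude success from a well-chosen start.
- The upper bounds concern the permutation update at a value of $\beta$ satisfying (2). They do not cover the joint sampler.
- The exponent in Theorem 3 is very large, and we have not optimized it.

### B. Quantile regression

For asymmetric Laplace errors with fixed $\tau\in(0,1)$ and $\beta=\beta_0$, condition (2) holds with $\delta=2\log n/\min(\tau,1-\tau)$ with probability at least $1-1/n$. For $k\ge Cs$, Theorem 2 then gives $t_{\rm rel}\le n^{O(\log k)}$, whatever the design and signal strength.

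The difference between the two models lies in the cost of a release. Merging two consecutive arrows of length $\ell$ costs $\ell^2$ under squared loss, and nothing under the check loss. Whether the constrained chain for quantile regression has polynomial relaxation time remains open.
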